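# The Critical Value of α in the Logistic Model with Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the parameter of α-loss can be raised before the risk in the logistic model acquires spurious local minima, when the signed feature $YX$ is log-concave. Over all such distributions whose best linear classifier has error at most $p$, the critical value is of exact order $\sqrt{\log(1/p)/p}$. It does not depend on the dimension or the covariance, and it does not deteriorate as the parameter set grows. Below this value the risk has exactly one stationary point, and normalized gradient descent with temperature scaling has the same iteration bound as for log-loss. Above it, spurious local minima occur already in the plane.

## I. Introduction

A classifier is judged by its probability of error but trained on a surrogate loss. Convex surrogates are easy to minimize, while bounded ones follow the error more closely and give up convexity. A tunable loss lets the practitioner move between the two, so it matters how far one can move before local search becomes unreliable.

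The α-loss family [3], [2], known for $\alpha>1$ also as generalized cross-entropy [4], runs from log-loss at $\alpha=1$ to the sigmoid loss at $\alpha=\infty$. Sypherd, Diaz, Sankar and Dasarathy [1] studied its landscape in the logistic model, on a parameter ball of radius $r$. The risk is convex for $\alpha\le1$. By perturbing from $\alpha=1$, they showed that it stays strictly-locally-quasi-convex (SLQC) [5] at accuracy $\varepsilon$ in a range of $\alpha-1$ of order at most $\varepsilon/r^2$. They posited that only a narrow range of $\alpha$ is useful. The journal version [2] improves the perturbation bounds, proves convexity for $\alpha>1$ on small balls, and reports good empirical behavior up to $\alpha\approx8$. These guarantees weaken as $r$ grows, although accurate classifiers require large $r$.

For other non-convex losses, Mei *et al.* [6] prove that stationary points are unique in well-specified models. Diakonikolas *et al.* [7] show that stationary points of a tuned sigmoid loss are optimal up to a constant factor, for isotropic log-concave features and arbitrary labels. In convex geometry, the floating body theorem of Meyer and Reisner [8], [9] implies that the probability of error is quasi-convex below level $1/2$ when $YX$ is log-concave and has a center of symmetry. This fails without symmetry; see [10] for background.

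In this paper we assume that $YX$ is log-concave, with no symmetry and no parametric model. We make three contributions.

(i) The α-risk has a unique stationary point on every compact convex set containing the origin, provided that its minimum there is at most $c\log(2\alpha)/\alpha^2$ (Theorem 1).

(ii) This level is sharp up to the constant $c$ (Theorem 2). The critical value of $\alpha$ at optimal error $p$ is therefore $\Theta(\sqrt{\log(1/p)/p})$ (Corollary 1).

(iii) Up to the critical value, temperature scaling prevents any degradation of the SLQC constants (Corollary 2). The resulting classifier has error within a factor $1+O(1/\alpha)$ of the optimum. A class-by-class version of this guarantee holds when the classes are different log-concave distributions (Corollary 3).

As in [1], all results concern the population risk.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The Euclidean ball of radius $r$ about the origin is $\mathbb B_d(r)$.

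### A. α-loss as a Random Threshold

Let $X\in\mathbb R^d$, $Y\in\{-1,1\}$, $Z=YX$ and $\sigma(w)=1/(1+e^{-w})$. For $\alpha\in(1,\infty)$ put $\beta=1-1/\alpha$. The α-risk and the optimal error are
$$R_\alpha(\theta)=\beta^{-1}\,\mathbb E\big[1-\sigma(\langle\theta,Z\rangle)^\beta\big],\qquad \mathrm{OPT}=\inf_\theta\mathbb P[\langle\theta,Z\rangle\le0].$$

Let $W$ be independent of $Z$, with distribution function $G=\sigma^\beta$. Its density $g=\beta\sigma^\beta(1-\sigma)$ is log-concave, because
$$A:=-g'/g=(1+\beta)\sigma-\beta\in(-\beta,1)\tag{1}$$
is increasing. Since $\sigma(W)$ has the $\mathrm{Beta}(\beta,1)$ law, $\mathbb Ee^{i\omega W}=\Gamma(\beta+i\omega)\Gamma(1-i\omega)/\Gamma(\beta)$. With $\psi=\Gamma'/\Gamma$, it follows that
$$-\mathbb EW=\psi(1)-\psi(\beta)=\frac1\alpha\sum_{k\ge0}\frac1{(k+\beta)(k+1)}\ge\frac1\alpha.\tag{2}$$
For $\alpha\ge2$ we also have $-\mathbb EW\lesssim1/\alpha$ and $\mathbb E|W|^3\lesssim1$.

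We work with $Q=\beta R_\alpha$. For a given $\theta$, write
$$z=\langle\theta,Z\rangle,\qquad S=z-W,\qquad m(s)=\mathbb E\,g(z-s).$$
Then $m$ is the density of $S$, and $Q(\theta)=\mathbb P[S\le0]$. Let $\nu$ be the law of $Z$ given $S=0$, that is, $d\nu=g(z)\,d\mathbb P/m(0)$. Differentiation gives
$$\nabla Q(\theta)=-m(0)\,\mathbb E_\nu Z,\qquad\nabla^2Q(\theta)=m(0)\,\mathbb E_\nu[A(z)ZZ^T].\tag{3}$$

**Definition 1.** A point $\theta$ of a convex set $K$ is *stationary on $K$* if $\langle\nabla Q(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in K$. A point $\theta$ is *tempered* if $\langle\nabla Q(\theta),\theta\rangle\le0$, or equivalently $\mathbb E_\nu z\ge0$.

Local minimizers are stationary, and stationary points are tempered when $0\in K$. A local minimizer that is not global is *spurious*.

### B. Log-Concave Data

**Assumption 1.** $Z$ has a log-concave density on the affine hull of its support, $\mathbb E[ZZ^T]$ is positive definite, and $\mathbb E\|Z\|\le1$.

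The last condition only fixes the scale. Up to scaling, the assumption covers:

- mixtures $X=Y(\mu+\zeta)$ with any independent log-concave noise $\zeta$;
- even log-concave features with logistic or probit labels;
- a single log-concave class, with or without an intercept coordinate.

We use the following standard facts.

**Proposition 1** ([11], [12, Sec. 5]).

(a) Products and marginals of log-concave functions are log-concave. So are affine images of log-concave laws, and their tail functions in one dimension.

(b) A real log-concave variable $U$ with standard deviation $\tau>0$ has density at most $1/\tau$. Each side of its mean has probability at least $1/e$.

(c) An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at least $c$ on $\{\|x\|\le1/9\}$, and at most $Ce^{-c\|x\|}$ everywhere.

The density bound in (b) implies, for every event $B$,
$$\mathbb E[(U-\mathbb EU)^2\mathbb 1_B]\ge\tau^2\,\mathbb P[B]^3/12,\qquad\mathbb E|U-\mathbb EU|\ge\tau/4.\tag{4}$$
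By (a), both $m$ and $\nu$ are log-concave.

### C. Strict-Local-Quasi-Convexity

In the form given by [1, Lemma 1], a function $f$ is $(\varepsilon,\kappa,\theta_0)$-SLQC at $\theta$ if either $f(\theta)\le f(\theta_0)+\varepsilon$, or $\nabla f(\theta)\neq0$ and
$$\langle-\nabla f(\theta),\theta_0-\theta\rangle\ge(\varepsilon/\kappa)\|\nabla f(\theta)\|.$$
In the second case, a normalized gradient step of length $\varepsilon/\kappa$ reduces $\|\theta-\theta_0\|^2$ by at least $\varepsilon^2/\kappa^2$. So if $f$ is SLQC everywhere, normalized gradient descent (NGD) from the origin reaches value $f(\theta_0)+\varepsilon$ within $\kappa^2\|\theta_0\|^2/\varepsilon^2$ steps [5]. For log-loss one can take $\kappa=1$.

## III. Landscape Evolution for Log-Concave Data

Assumption 1 is in force throughout. The argument compares two estimates of the relative drop of $m$ to the left of the origin,
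$$D(s)=\big(1-m(-s)/m(0)\big)_+,\qquad s\ge0,$$
which is nondecreasing by log-concavity. At a tempered point, the negative mean of $W$ forces a drop of order $1/\alpha$. At a low-risk point where the level set of $Q$ is not positively curved, $m$ must instead be nearly flat. The two are incompatible when the risk is small enough.

We treat $\alpha\le1.002$ separately. For $\alpha>1.002$ we have $\beta\ge1/501$, which keeps the constants below absolute.

**Lemma 1.** If $\alpha>1.002$ and $\theta$ is tempered, then
$$\frac1\alpha\lesssim\int_1^\infty D(s)e^{-\beta s}\,ds\lesssim1-Q(\theta).$$

*Proof.* We start from the Stein identity of the infinitely divisible law of $W$:
$$(w-\mathbb EW)g(w)=\int_0^\infty\frac{e^{-\beta s}\big(g(w)-g(w+s)\big)+e^{-s}\big(g(w-s)-g(w)\big)}{1-e^{-s}}\,ds.$$
To verify it, take Fourier transforms and use Gauss's formula
$$\psi(a+y)-\psi(a)=\int_0^\infty e^{-as}\,\frac{1-e^{-ys}}{1-e^{-s}}\,ds.$$
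Both sides become $\mathbb Ee^{i\omega W}\,\big(\psi(\beta+i\omega)-\psi(1-i\omega)-\mathbb EW\big)$.

Set $w=z$, take expectations, and write $M=m/m(0)$. By (2),
$$\frac1\alpha\le\mathbb E_\nu z-\mathbb EW=\int_0^\infty\frac{e^{-\beta s}(1-M(-s))+e^{-s}(M(s)-1)}{1-e^{-s}}\,ds.\tag{5}$$
Let $I$ be the integral in the statement, and note that $D(1)\le eI$. If $D(1)\ge1/4$, the first inequality is immediate. Otherwise $x=-\log(1-D(1))$ is at most $\min\{2D(1),1/3\}$. Log-concavity gives $M(-s)\ge e^{-xs}$ on $[0,1]$ and $M(s)\le e^{xs}$ on $[0,\infty)$. Hence the right side of (5) is $\lesssim x+I\lesssim I$.

For the second inequality let $p=1-Q(\theta)=\mathbb EG(z)$. We may assume $p\le1/4$. Since $g\le\beta G$, we have $m(0)\le p$ and
$$\mathbb P[S>-s]=\mathbb EG(z+s)\le pe^{\beta s}\qquad(s\ge0).$$
Define $s_0$ by $pe^{\beta s_0}=1/2$. Log-concavity gives $m'(y)\,\mathbb P[S\le y]\le m(y)^2$, so $m'\le2m^2$ on $[-s_0,0]$. Integrating, $1/m(-s)\le1/m(0)+2s$, and hence $D(s)\le2ps$ for $s\le s_0$. The range $s>s_0$ contributes at most $2p/\beta$ to $I$. Thus $I\lesssim p$. ∎

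The next lemma holds for every $\alpha>1$. Together with Lemma 1, it will place all stationary points at a low level.

**Lemma 2.** If $\langle\nabla Q(\theta),\theta'-\theta\rangle\ge0$, then $\min\{Q(\theta),1-Q(\theta)\}\le195\,Q(\theta')$.

*Proof.* Call the minimum $p$. Let $u=\langle\theta'-\theta,Z\rangle$ and $\tilde u=u-\mathbb E_\nu u$. By (3), $\mathbb E_\nu u\le0$, so $Q(\theta')\ge\mathbb P[S+\tilde u\le0]$. If $u$ is constant, we are done. Otherwise let $\tau>0$ be its standard deviation under $\nu$, and define
$$F_\le(s,y)=\mathbb E\big[g(z-s)\mathbb 1\{s+\tilde u\le y\}\big].$$
Define $F_\ge$ with the inequality reversed. Both are log-concave in $(s,y)$, their sum is $m(s)$, and $Q(\theta')\ge\int F_\le(s,0)\,ds$.

Put $\ell=p/(3m(0))$. We claim that $m(\pm\ell)\ge m(0)/2$. Suppose that $m(\ell)<m(0)/2$. Then $\int_\ell^\infty m<\ell m(0)$ by log-concavity. If $m\le2m(0)$ on $[0,\ell]$, this gives $\mathbb P[S\ge0]<3\ell m(0)=p$. If $m$ exceeds $2m(0)$ somewhere on $[0,\ell]$, log-concavity gives $\mathbb P[S\le0]\le\ell m(0)/\log2<p$. Both are impossible. The same argument applies to $-\ell$.

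Choose $y_\pm$ so that $F_\le(\pm\ell,y_\pm)=F_\ge(\pm\ell,y_\pm)\ge m(0)/4$. Then $F_\ge(0,(y_++y_-)/2)\ge m(0)/4$, and Chebyshev's inequality gives $(y_++y_-)/2\le2\tau$. Say $y_+\le2\tau$, the other case being symmetric. We have
$$F_\le(\ell,2\tau)\ge m(0)/4,\qquad F_\le(0,-\tau/6)\ge(1/e-1/6)\,m(0)\ge m(0)/5,$$
the latter by Proposition 1(b). On the segment joining these two points, $y\le0$ whenever $0\le s\le\ell/13$. So $F_\le(s,0)\ge m(0)/5$ for those $s$, and $Q(\theta')\ge\ell m(0)/65=p/195$. ∎

We now come to the main estimate. As in the classical theory of floating bodies [8], curvature is governed by the moment of inertia of a section, here the section $S=0$. The square root in (7) is the source of the exponent in our threshold.

**Lemma 3.** There is an absolute $c_1>0$ with the following property. Let $\alpha>1.002$ and $Q(\theta)\le c_1$, and suppose that some $v\ne0$ satisfies
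$$\langle\nabla Q(\theta),v\rangle=0,\qquad v^T\nabla^2Q(\theta)v\le0.\tag{6}$$
Let $L$ be the standard deviation of $z$. Then $L\ge1$, and
$$m(0)\gtrsim1/L,\qquad D(j)\lesssim j^3e^{\beta j/2}L^{-1/2}\quad\text{for all real }j\ge1.\tag{7}$$
Moreover, $L$ exceeds any prescribed constant if $c_1$ is small enough.

*Proof.* Let $t=\mathbb Ez$ and $u=\langle v,Z\rangle$. Since $Q(\theta)\ge\mathbb P[z\le t]\,\mathbb P[W\ge t]\ge(1-G(t))/e$, a small $c_1$ makes $t$ as large as we wish. By (3) and (6), $\mathbb E_\nu u=0$ and $\mathbb E_\nu[A(z)u^2]\le0$. By Assumption 1, $\mathbb E_\nu u^2>0$.

Add a small independent centered Gaussian vector to $(z,u)$, and redefine $m$, $\nu$ and $L$ accordingly. After recentering and rescaling $u$, we have
$$\mathbb E_\nu u=0,\qquad\mathbb E_\nu u^2=1,\qquad t\,\mathbb E_\nu[A(z)u^2]\le1.\tag{8}$$
We use only (8), log-concavity and the size of $t$. The conclusions then pass to the limit as the Gaussian vanishes. The pair $(z,u)$ now has a smooth positive density $f$ with exponential tails, and $\nabla\log f$ grows at most linearly. This justifies the integrations by parts below.

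**Step 1: a weighted gradient bound.** Choose an affine function $b$ of $(z,u)$ such that $x=((z-t)/L,\,b)$ is isotropic. Let $e^{-\varphi}$ be the density of $x$, and write
$$u=\bar u+\gamma(z-t)+ab.$$
By Proposition 1(c), $\varphi\le C$ on the disc of radius $1/9$. The tangent plane of $\varphi$ at $x$ lies below $\varphi$ on that disc, so
$$\varphi(x)+\tfrac19\|\nabla\varphi(x)\|\le\langle\nabla\varphi(x),x\rangle+C.\tag{9}$$
Apply the identity $\mathbb E[H\langle\nabla\varphi,x\rangle]=\mathbb E[2H+\langle x,\nabla H\rangle]$ to $H=g(z)u^2$. By (8),
$$\mathbb E_\nu[u^2\langle\nabla\varphi,x\rangle]=2+2\,\mathbb E_\nu[u(u-\bar u)]-\mathbb E_\nu[(z-t)A(z)u^2]\le5-\mathbb E_\nu[zA(z)u^2].$$
Now $zA(z)\ge c|z|-C$ by (1), and $\varphi\ge c\|x\|-C$ by Proposition 1(c). With (9), we obtain
$$\mathbb E_\nu\big[u^2\big(\|\nabla\varphi\|+|\varphi|+\|x\|+|z|\big)\big]\lesssim1.\tag{10}$$
Since $t\le|z|+L\|x\|$, this gives $t\lesssim1+L$. Hence $L$ is as large as we wish.

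**Step 2: the lower bound on $m(0)$.** In the coordinates $(z,b)$, the original law has density $e^{-\varphi}/L$. The law $\nu$ has a density $e^{-\Phi}$ with $\|\nabla\Phi\|\le1+\|\nabla\varphi\|$. Integration by parts gives
$$2\,\mathbb E_\nu|u|\cdot(\gamma,a)=\mathbb E_\nu\big[u|u|\,\nabla\Phi\big].$$
By (4) and (10), it follows that $|\gamma|+|a|\lesssim1$.

The probability density $n=u^2e^{-\Phi}$ therefore satisfies $\|\nabla n\|_1\lesssim1$. The planar Sobolev inequality $\|n\|_2\le\|\nabla n\|_1$ gives $\|n\|_2\lesssim1$. By (10) and Markov's inequality, $B=\{|z|+|\varphi|\le C\}$ has $\int_Bn\ge1/2$. By Cauchy–Schwarz, $B$ has area $\gtrsim1$. On $B$ we have $g(z)e^{-\varphi}/L\gtrsim1/L$, so $m(0)\gtrsim1/L$.

**Step 3: removing the weight $u^2$.** Define
$$h(s,y)=\frac1{m(0)}\int g(z-s)f(z,y)\,dz,\qquad M(s)=\int h(s,y)\,dy=\frac{m(s)}{m(0)}.$$
The function $h$ is log-concave, $|\partial_s\log h|\le1$ by (1), and $h(0,\cdot)$ is an isotropic density by (8).

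Let $\partial=\partial_s+\gamma\partial_y$. Moving $(z,u)$ in direction $(1,\gamma)$ keeps $b$ fixed, so the derivative of $f$ in that direction is at most $f\|\nabla\varphi\|/L$ in absolute value. Also $g(z-s)\le e^{\beta|s|}g(z)$ for $s\le0$. Thus (10) yields
$$\int y^2\,|\partial h(s,y)|\,dy\lesssim e^{\beta|s|}/L\qquad(s\le0).\tag{11}$$

Fix $j\ge1$ and put $\xi=e^{\beta j}/L$. We may assume $\xi\le1$, since $D\le1$. By Proposition 1(c), $|\log h|\lesssim j$ on $[-j-1,0]\times[-\frac19,\frac19]$. By concavity in $y$, the function $\log h$ is $Cj$-Lipschitz on $[-j-1,0]\times[-\frac1{18},\frac1{18}]$. Set
$$\tau=c/j,\qquad\eta=\tau\xi^{1/4},$$
with $c$ so small that $(2+|\gamma|)\tau\le1/18$.

Take any $s\in[-j,0]$ with $M(s)\le1$, and let $h_0=h(s,0)$. On $[s-\tau,s]\times\{|y|\le(2+|\gamma|)\tau\}$, the function $h$ is within a constant factor of $h_0$. In particular $\tau h_0\lesssim M(s)\le1$.

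Write $q=\partial\log h$. The set of $y'$ with $|y'|\le2\eta$ and $|y'-\gamma\tau|\ge\eta$ has length at least $2\eta$. By (11) at $s-\tau$, it contains a point $y'$ with
$$q(s-\tau,y'-\gamma\tau)\lesssim\xi/(\eta^3h_0).$$
For $|y|\le\eta$, concavity along $(1,\gamma)$ and the Lipschitz bound give
$$\begin{aligned}\tau q(s,y)&\le\log h(s,y)-\log h(s-\tau,y-\gamma\tau)\\&\le\log h(s,y')-\log h(s-\tau,y'-\gamma\tau)+Cj\eta\\&\le\tau q(s-\tau,y'-\gamma\tau)+Cj\eta.\end{aligned}$$
Using this for $|y|\le\eta$ and (11) for $|y|>\eta$, we get
$$M'(s)=\int\partial h(s,y)\,dy\lesssim\frac\xi{\eta^2}+\frac{jh_0\eta^2}\tau\lesssim j^2\sqrt\xi.$$
If $M(-j)<1$, integrate from $-j$ to the first point at which $M=1$. This gives $D(j)\lesssim j^3\sqrt\xi$, as claimed. ∎

We can now prove the main result. Let
$$\rho(\alpha)=\frac{\log(2\alpha)}{\alpha^2}.$$
For $\alpha\ge1$ this function is decreasing and at most $1/\alpha$.

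**Theorem 1.** There is an absolute constant $c_\star>0$ with the following property. Let $Z$ satisfy Assumption 1, let $\alpha\in(1,\infty)$, and let $K\subset\mathbb R^d$ be compact and convex with $0\in K$. If
$$\alpha\le1.002\qquad\text{or}\qquad\min_KR_\alpha\le c_\star\,\rho(\alpha),$$
then $R_\alpha$ has exactly one stationary point on $K$, its global minimizer.

*Proof.* Let $\theta$ be stationary, hence tempered. We first show that no $v\ne0$ satisfies (6).

**Case 1:** $\alpha\le1.002$. Let $u=\langle v,Z\rangle$ have $\mathbb E_\nu u=0$. We have $A(z)\ge\frac12\mathbb 1\{z\ge0\}-\beta$. Since $\mathbb E_\nu z\ge0$, we also have $\nu(z\ge0)\ge1/e$. By (4),
$$\mathbb E_\nu[A(z)u^2]\ge\Big(\frac1{24e^3}-\frac1{501}\Big)\mathbb E_\nu u^2>0.$$

**Case 2:** $\alpha>1.002$. Lemma 2, with $\theta'$ a global minimizer on $K$, gives $\min\{Q(\theta),1-Q(\theta)\}\le195c_\star\rho(\alpha)$. Lemma 1 gives $1-Q(\theta)\gtrsim1/\alpha\ge\rho(\alpha)$. For small $c_\star$ it follows that
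$$Q(\theta)\le195c_\star\rho(\alpha)\le c_1.\tag{12}$$
Suppose that (6) holds for some $v\ne0$. By Lemmas 1 and 3,
$$\frac1\alpha\lesssim L^{-1/2}\int_1^\infty s^3e^{-\beta s/2}\,ds\lesssim L^{-1/2},$$
so $L\lesssim\alpha^2$. As $L$ is large, (7) also gives $D(j)\le1/2$ at $j=\frac12\log L$. Therefore
$$Q(\theta)\ge\int_{-j}^0m\ge\frac{j\,m(0)}2\gtrsim\frac{\log L}L\gtrsim\rho(\alpha).$$
This contradicts (12) once $c_\star$ is small enough.

In both cases $\theta$ is a strict local minimizer on $K$. Otherwise there are points $\theta+r_nv_n\in K$ of risk at most that of $\theta$, with $r_n\downarrow0$ and unit vectors $v_n\to v$. Then
$$0\ge r_n\langle\nabla Q(\theta),v_n\rangle+\tfrac12r_n^2\,v_n^T\nabla^2Q(\theta)v_n+o(r_n^2).$$
The first term is nonnegative by stationarity, so $v$ would satisfy (6).

Uniqueness now follows from a standard mountain pass argument. Let $T:K\to K$ be a projected gradient step with a small fixed step size. The map $T$ is continuous, fixes stationary points, and strictly decreases $Q$ elsewhere. Suppose that $\theta_1\ne\theta_2$ are stationary. Let $\lambda$ be the least level such that some compact connected $\Gamma\subset K\cap\{Q\le\lambda\}$ contains both. This level is attained, since a decreasing intersection of compact connected sets is connected.

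No point of $\Gamma$ at level $\lambda$ is stationary, since a strict local minimizer at that level would be isolated in $\Gamma$. Hence $Q<\lambda$ on $T(\Gamma)$. This set is compact, connected, and contains $\theta_1$ and $\theta_2$, contradicting the choice of $\lambda$. ∎

Next we show that both the exponent and the logarithm in $\rho$ are correct. The example removes a thin wedge from an almost flat density. The wedge has mass of order $\delta^2$, enough to offset the mean of $W$. Its transverse second moment is only of order $\delta^4$, so it adds very little curvature.

**Theorem 2.** There are absolute constants $\alpha_1,C_\star$ such that the following holds for every finite $\alpha\ge\alpha_1$. Some $Z\in\mathbb B_2(1)$ satisfies Assumption 1 and $\mathrm{OPT}\le C_\star\rho(\alpha)$, and for all large $r$,

- $\min_{\mathbb B_2(r)}R_\alpha\le C_\star\rho(\alpha)$, and
- $R_\alpha$ has a spurious local minimizer on $\mathbb B_2(r)$.

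*Proof.* Set $\delta^2=C_1/\alpha$, $\kappa=C_2\delta^4$ and $z_0=6\log\alpha$. The constants $C_1,C_2$ are chosen below. Then $\alpha$ is taken large, so that $\delta$ and $\kappa z_0$ are small. The implied constants do not depend on $C_1,C_2$.

Write $z_-=\max\{-z,0\}$. Let $Z=(z,b)$ have the log-concave density
$$\frac1{2N}\exp\big(-\kappa z-\max\{\delta z_-,|b|\}\big)\,\mathbb 1\{z\ge-z_0\}.$$
Integrating it over $b$ against $1$ and against $b^2$ gives $f_0/N$ and $f_2/N$. For $z\ge-z_0$, with $y=\delta z_-$,
$$f_0(z)=e^{-\kappa z-y}(1+y),\qquad f_2(z)=e^{-\kappa z-y}\big(\tfrac13y^3+y^2+2y+2\big).$$
We have $f_0\le2$, $f_2\le4$ and $1\le\kappa N\le2$. Consequently
$$\mathbb P[z\le0]+Q(1,0)\lesssim\kappa z_0\le6C_1^2C_2\,\rho(\alpha).\tag{13}$$

**Step 1: $Q(s,0)$ is minimized over $s\in\mathbb R$ at some $s^*\ge1$.** Let $s_1=c_2/z_0$. For $s\le s_1$,
$$Q(s,0)\ge\mathbb P[W\ge1]\,\mathbb P[0\le z\le1/s_1]\gtrsim\kappa z_0/c_2.$$
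This exceeds $Q(1,0)$ when the constant $c_2$ is small.

For $s>0$, the derivative of $Q(s,0)$ is $-J(s)/(Ns^2)$, where $J(s)=\mathbb E[Wf_0(W/s)]$. Let $s\in[s_1,1]$. Then
$$f_0(w/s)\ge1-\kappa w/s_1\quad(w\ge0),\qquad f_0(w/s)\le e^{\kappa z_0}\big(1-\tfrac14\delta^2\,\mathbb 1\{w\le-1\}\big)\quad(w<0).$$
Since $\mathbb P[W\le-1]\ge1/4$, we get
$$J(s)\ge\mathbb EW+\delta^2/16-C\kappa z_0.$$
This is positive for large $C_1$ and then large $\alpha$, because $-\mathbb EW\lesssim1/\alpha$. So $Q(s,0)$ decreases on $[s_1,1]$. It increases for large $s$, because $J(s)\to\mathbb EW<0$. The claim follows.

**Step 2: the point $(s^*,0)$ is a saddle.** By symmetry, $\partial Q/\partial\theta_2=0$ on the axis $\theta_2=0$. For $s\ge1$, integration by parts gives
$$Ns^2\,\frac{\partial^2Q}{\partial\theta_2^2}(s,0)=s\,g(-sz_0)f_2(-z_0)+\mathbb E\big[f_2'(W/s)\,\mathbb 1\{W>-sz_0\}\big].$$
The first term is at most $4se^{-sz_0/2}\le4\alpha^{-3}$. For the second, direct differentiation gives
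$$f_2'(z)=-\kappa f_2(z)+\tfrac13\delta^4z_-^3e^{-\kappa z-y}.$$
The second term is therefore at most $-\kappa\,\mathbb P[0\le W\le1]+C\delta^4$. For large $C_2$ the sum is negative. Hence some $\theta^\circ$ with $\theta^\circ_2<0$ satisfies
$$Q(\theta^\circ)<\inf_{s\in\mathbb R}Q(s,0).\tag{14}$$

**Step 3: breaking the symmetry.** Condition $Z$ on a large square centered at the origin. This preserves log-concavity and the symmetry in $b$. It changes all probabilities by an arbitrarily small amount, so (13) and (14) persist.

Now replace $b$ by $b+\epsilon$, with $\epsilon>0$ small, and call the new function $Q_\epsilon$. Values on the axis are unchanged, and (14) holds for $Q_\epsilon$. For $r\ge\|\theta^\circ\|$, a minimizer $\theta$ of $Q_\epsilon$ on $\mathbb B_2(r)\cap\{\theta_2\le0\}$ therefore has $\theta_2<0$. It is thus a local minimizer on the whole disc. It is spurious, because
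$$Q_\epsilon(\theta_1,-\theta_2)<Q(\theta_1,-\theta_2)=Q(\theta)<Q_\epsilon(\theta).$$
Finally, rescale $Z$ into the unit disc. The bounds on $\mathrm{OPT}$ and on $R_\alpha\le2Q_\epsilon$ follow from (13). ∎

Call $\alpha$ *safe at level $p$* if, for every dimension and every $Z$ satisfying Assumption 1 with $\mathrm{OPT}\le p$, the risk $R_\alpha$ has no spurious local minimizer on any sufficiently large ball. Let $\alpha_c(p)$ be the infimum of the values that are not safe.

**Corollary 1.** For $0<p\le1/2$,
$$c\sqrt{\frac{\log(1/p)}p}\le\alpha_c(p)\le C\sqrt{\frac{\log(1/p)}p}.$$
No finite $\alpha$ above the upper bound is safe.

*Proof.* Every $\alpha\le1.002$ is safe, by convexity [1] and Theorem 1. For larger $\alpha$, note that $\limsup_{r\to\infty}Q(r\theta)\le\mathbb P[z\le0]$, so $\inf R_\alpha\le501\,\mathrm{OPT}$. By Theorem 1, $\alpha$ is safe if $501p<c_\star\rho(\alpha)$. By Theorem 2, it is not safe if $\alpha\ge\alpha_1$ and $C_\star\rho(\alpha)\le p$. Inverting $\rho$ gives the claim. ∎

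We now turn to the complexity of NGD. For each $\theta$, let $\hat\theta$ minimize $R_\alpha$ on the segment from $0$ to $\theta$. This one-dimensional search is a form of temperature scaling; a similar optimization over scale is used for convex surrogates in [13]. *Tempered NGD* starts at the origin and iterates
$$\theta\leftarrow\Pi_{\mathbb B_d(r)}\Big(\theta-\varepsilon\,\frac{\nabla R_\alpha(\hat\theta)}{\|\nabla R_\alpha(\hat\theta)\|}\Big),\tag{15}$$
where $\Pi$ denotes projection.

**Corollary 2.** Let $\varepsilon>0$, $\theta_0\in\mathbb B_d(r)$ and $R_\alpha(\theta_0)\le p$. Assume that $\alpha\le1.002$ or $p+\varepsilon\le c_\star\rho(\alpha)$. Then, for every $\theta\in\mathbb R^d$, either $R_\alpha(\hat\theta)\le p+\varepsilon$, or $\nabla R_\alpha(\hat\theta)\neq0$ and
$$\langle-\nabla R_\alpha(\hat\theta),\theta_0-\theta\rangle\ge\varepsilon\,\|\nabla R_\alpha(\hat\theta)\|.\tag{16}$$
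Hence (15) reaches a point with $R_\alpha(\hat\theta)\le p+\varepsilon$ within $r^2/\varepsilon^2$ steps.

*Proof.* Suppose that $R_\alpha(\hat\theta)>p+\varepsilon$, and let $\|\theta'-\theta_0\|\le\varepsilon$. The risk is $1$-Lipschitz, since $g\le\beta$ and $\mathbb E\|Z\|\le1$. So $R_\alpha(\theta')\le p+\varepsilon$.

The point $\hat\theta$ is stationary on the segment from $0$ to $\theta$. If $\langle\nabla R_\alpha(\hat\theta),\theta'-\theta\rangle\ge0$, it is also stationary on the triangle with vertices $0,\theta,\theta'$. By Theorem 1 it then minimizes $R_\alpha$ on that triangle, which is false. Thus the inner product is negative for every such $\theta'$, and maximizing it over $\theta'$ gives (16). Each step of (15) therefore reduces $\|\theta-\theta_0\|^2$ by at least $\varepsilon^2$. ∎

Inequality (16) is the SLQC inequality with $\kappa=1$, the constant for log-loss. To see what a larger $\alpha$ gains, we prove a saturation bound. Unlike [1, Lemma 2], it is multiplicative and does not involve $r$.

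**Lemma 4.** If $\alpha\ge2$ and $Q=Q(\theta)\le c$, then $\mathbb P[z\le0]\le(1+C/\alpha+CQ)\,Q$.

*Proof.* The function $\Lambda(w)=-\log\mathbb P[z>w]$ is convex, nonnegative and nondecreasing, and $Q=\mathbb E[1-e^{-\Lambda(W)}]$. Since $\mathbb P[W\ge1]\gtrsim1$, we have $\Lambda(1)\lesssim Q$.

Let $k\in[0,\Lambda(1)]$ be a subgradient of $\Lambda$ at $0$. Then $\Lambda(w)\ge(\Lambda(0)+kw)_+$. Using $1-e^{-x_+}\ge x-x^2/2$,
$$Q\ge\Lambda(0)+k\,\mathbb EW-CQ^2\ge\mathbb P[z\le0]-CQ/\alpha-CQ^2.\qquad∎$$

Several distributions can share the iteration (15). This lets us treat classes, or clusters, whose mixture is not log-concave. We take $c_\star$ smaller than the constant in Lemma 4.

**Corollary 3.** Let $Z_1,\dots,Z_k$ each satisfy Assumption 1. Suppose that, for some unit vector $w$ and every $i$, the margin $\langle w,Z_i\rangle$ has standard deviation at least $\tau>0$ and $\mathbb P[\langle w,Z_i\rangle\le0]\le e_i$. Let $\alpha\ge2$ and $\varepsilon>0$ satisfy $e_i+2\varepsilon\le c_\star\rho(\alpha)/2$ for all $i$. Then at most $\varepsilon^{-4}\tau^{-2}$ steps of (15), each using one of the $Z_i$, produce $\theta$ with
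$$\mathbb P[\langle\theta,Z_i\rangle\le0]\le(1+C/\alpha)(e_i+2\varepsilon)\qquad\text{for all }i.$$

*Proof.* Let $r=1/(\varepsilon\tau)$ and $\theta_0=rw$. Each $\langle\theta_0,Z_i\rangle$ has density at most $\varepsilon$, and $\mathbb EW_+\le\log2$. Hence $Q_i(\theta_0)\le e_i+\varepsilon$. Put $p_i=(e_i+\varepsilon)/\beta$, so that $p_i+\varepsilon\le c_\star\rho(\alpha)$.

At each step, use any $i$ whose risk, after its own temperature scaling, exceeds $p_i+\varepsilon$. By (16), after at most $r^2/\varepsilon^2$ steps no such $i$ remains. At that point $Q_i(s_i\theta)\le e_i+2\varepsilon$ for some $s_i\in[0,1]$ and every $i$. Lemma 4 bounds the error of $s_i\theta$ on $Z_i$, and this is at least the error of $\theta$. ∎

For the largest permitted $\alpha$, the factor in Corollary 3 is $1+O(\sqrt{\max_ie_i+\varepsilon})$.

## IV. Concluding Remarks

For log-concave signed features, the range of $\alpha$ with a benign landscape is set by how well the classes can be separated. At optimal error $p$ it extends to order $\sqrt{\log(1/p)/p}$, and in the worst case no further. The narrow range posited in [1] is therefore the right picture for heavily overlapping classes, and it widens without bound as they separate. Within this range, raising $\alpha$ improves the accuracy guarantee at no cost in the iteration bound for tempered NGD.

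Our constants are not optimized and are too conservative to guide tuning directly. Log-concavity also excludes arbitrary label flips, so the results do not address robustness to them. We leave open whether a center of symmetry removes the threshold, and how many samples the empirical risk needs to inherit Theorem 1.
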